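# Exact Reachable Sets of Overshooting Minimally-Nonlinear Opinion Dynamics under a Single Broadcasting Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**—In linear averaging dynamics, an agent heard equally by everyone can move the mean opinion but cannot affect any difference of opinions. This paper determines what such a broadcaster can reach in the Minimally-Nonlinear Opinion Dynamics (M-NOD) of Kumar and Yao, when it may announce arbitrary real opinions. We assume that the other agents interact over an undirected weighted graph and that every disagreement mode overshoots, meaning that it changes sign under the linearized update. From any profile that can be brought arbitrarily close to consensus, we prove that the reachable set is a linear space. It consists of the profiles constant on the cells of the coarsest equitable partition compatible with the initial opinions. This covers all profiles whose spread is below an explicit, graph-independent bound. If such a profile has distinct entries, every target is reached exactly, whatever the symmetries and eigenvalue multiplicities of the graph. The overshoot condition is necessary on complete graphs and hypercubes. For the uniformly weighted complete graph on $N$ agents, over a reactivity range containing that of dynamic polarization, we find the exact critical spread. Below it, $N+O(1)$ steps suffice, which for distinct initial opinions is optimal up to the additive constant.

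**Index Terms**—Opinion dynamics, controllability, equitable partitions, networked dynamical systems

## I. Introduction

The influence of one agent on a population is a basic question in the control of social networks. Kumar and Yao [1] introduced M-NOD, in which agents respond to their neighbors through a cubic rule. They showed that high reactivity on the complete graph produces a period-2 oscillation between two opinion clusters, which they call dynamic polarization. They also proposed anchoring one agent to restore consensus, and analyzed this with all uncontrolled agents sharing one opinion. Their controlled agent has a special position: everyone hears it with the same weight, so it cannot address anyone individually. We ask which opinion profiles such an agent can produce by varying its opinion over time.

Linear theory suggests that it can produce very few. The complete graph is uncontrollable from one leader [2]. More generally, symmetries and equitable partitions obstruct controllability, and they are not the only obstructions [3], [4]. For nonlinear networks, the effect of symmetry has been studied on small motifs [5]. Zelazo and Faulwasser [6] recently showed, for a class of nonlinear consensus networks, that a repeated Laplacian eigenvalue or a symmetry fixing the input node excludes local flatness at synchronized equilibria. Leader control of bounded-confidence models [7], [8] aims at consensus rather than at arbitrary profiles.

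Two lines of work give positive results close to ours. The first concerns the bilinear system $\xi_{t+1}=(I+u_tB)\xi_t$, which is the form of our disagreement dynamics linearized along a consensus trajectory. For nonsingular symmetric $B$, it is controllable outside null sets exactly when the spectrum is simple [9], [10]. This fails on highly symmetric graphs. The second concerns continuous-time flows that steer many points with shared inputs [11], [12], including generic equivariant systems [13]. These results use several inputs, and a common flow on the line cannot reorder or merge points. To our knowledge, neither line determines the reachable set of a fixed nonlinear rule, with one scalar input, on graphs with arbitrary symmetry.

Our main contribution, Theorem 3, does so for M-NOD with an unconstrained broadcaster on any undirected graph whose disagreement modes all overshoot. If the initial profile can be brought arbitrarily close to consensus, then equitable partitions of that profile are the only obstruction. An agent able to depolarize such a network can therefore also assign each member a prescribed opinion, provided the initial opinions are distinct. The proof shrinks the profile, rearranges it at a small scale, and magnifies it.

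For the uniformly weighted complete graph, over a reactivity range containing that of dynamic polarization, Theorem 1 adds the exact critical spread and a steering time that is optimal up to an additive constant. Corollary 2 shows that the overshoot condition is sharp on complete graphs and hypercubes.

**Notations:** Products, powers and scalar functions of vectors are entrywise. Thus $M\xi^2$ means $M(\xi^2)$, and $\xi M\xi$ is the entrywise product of $\xi$ and $M\xi$. The all-ones vector is $\mathbf 1$, and its multiples are called constants. The spread of $\xi$ is $\operatorname{spr}\xi=\max_i\xi_i-\min_i\xi_i$. We write $\mathbb R[\xi]$ for the space of polynomials in $\xi$. By interpolation, it consists of all vectors that are constant on the level sets of $\xi$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$.

## II. Problem Setup: M-NOD with a Broadcasting Agent

For $N\ge3$ agents with a row-stochastic weight matrix $W=[w_{ij}]$, M-NOD [1] is

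$$v_{t+1}=v_t-\gamma Cv_t+\gamma a\,(Cv_t)^3,\qquad C=I-W,\tag{1}$$

with reactivity rate $\gamma>0$ and nonlinearity strength $a>0$. Agent $N$, the broadcaster, chooses its opinion $u_t\in\mathbb R$ freely. The other $n=N-1$ agents follow (1), and each gives the broadcaster the same weight $w_{iN}=w>0$.

The follower graph is undirected in the following sense: there are $\pi_i>0$ with $\sum_i\pi_i=1$ and $\pi_iw_{ij}=\pi_jw_{ji}$ for $i,j\le n$. This includes symmetric weights and row-normalized symmetric weights. Let $W_F$ be the follower block of $W$, and put $M=I-W_F$. The follower profile $x_t\in\mathbb R^n$ obeys

$$x_{t+1}=x_t-\gamma(Mx_t-wu_t\mathbf 1)+\gamma a\,(Mx_t-wu_t\mathbf 1)^3.\tag{2}$$

We use the inner product $\langle x,y\rangle=\sum_i\pi_ix_iy_i$ and the mean $\bar x=\langle x,\mathbf 1\rangle$. The map $Px=x-\bar x\mathbf 1$ projects onto the disagreement space $H=\mathbf 1^\perp$. The matrix $M$ is self-adjoint, satisfies $M\mathbf 1=w\mathbf 1$, and has spectrum in $[w,2-w]$. Let $\mu_1<\dots<\mu_k$ be its distinct eigenvalues on $H$. Let $P_1,\dots,P_k$ be the orthogonal projections onto the corresponding eigenspaces in $H$, so that $P=\sum_jP_j$.

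**Definition 1:** The *reachable set* $\mathcal R(x)$ consists of the states of (2) reached from $x$ by finite input sequences. The profile $x$ is *synchronizable* if $\inf_{z\in\mathcal R(x)}\operatorname{spr}z=0$.

**Definition 2:** A partition of the followers is *equitable* if, for all cells $S,S'$, the sum $\sum_{j\in S'}w_{ij}$ is the same for every $i\in S$. The vectors constant on its cells form a *synchrony subspace* [14]. Equivalently, a synchrony subspace is an $M$-invariant subspace that contains $\mathbf 1$ and is closed under products. We write $V(x)$ for the smallest one containing $x$, and call $x$ *generating* if $V(x)=\mathbb R^n$.

**Definition 3:** The network is *overshooting* if every multiplier $1-\gamma\mu_j$ is negative, that is,

$$\gamma\mu_1>1.\tag{3}$$

**Problem Statement:** We seek $\mathcal R(x)$ for overshooting networks and synchronizable $x$. On the complete graph, we also seek the set of synchronizable profiles and the steering time.

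The proofs use the coordinates $y=\sqrt a\,Mx$ and $m=\sqrt a\,wu$, in which (2) becomes

$$y^+=\Psi_m(y):=y+\gamma M(\sigma^3-\sigma),\qquad\sigma=y-m\mathbf 1.\tag{4}$$

This change preserves synchrony subspaces and synchronizability, so we keep the symbols $\mathcal R$ and $V$. Choosing $m$ is equivalent to choosing the *offset* $s=\bar y-m$. With $\xi=Py$,

$$\xi^+=F_s(\xi):=\big[I-\gamma(1-3s^2)M\big]\xi+3\gamma sMP\xi^2+\gamma MP\xi^3,\tag{5}$$

$$\bar y^+=\bar y+\gamma w\big(s^3-s+3s\,\overline{\xi^2}+\overline{\xi^3}\big).\tag{6}$$

**Lemma 1:** *(a) $\mathcal R(y)\subseteq V(y)$.*

*(b) The restriction of (4) to a synchrony subspace is a system of the same form, with one follower per cell, and it inherits (3).*

*(c) An arbitrarily small change of any finite input sequence ensures $V(y_t)=V(y_0)$ at every step.*

**Proof:** Each $\Psi_m$ preserves every synchrony subspace, which gives (a).

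For (b), the quotient weights $\sum_{j\in S'}w_{ij}$, $i\in S$, are nonnegative with row sums $1-w$. They are undirected for the masses $\sum_{i\in S}\pi_i$, and their disagreement eigenvalues are among the $\mu_j$.

For (c), let $y\notin V'$ for a synchrony subspace $V'$. The coefficient of $s^2$ in (5) is $3\gamma M\xi\notin V'$, so at most two inputs send $y$ into $V'$. There are finitely many $V'$, and we avoid these inputs one step at a time. ∎

By Lemma 1, we may assume in proofs that the initial state is generating. If the quotient has one cell, (6) reaches every target in one step, so we may also assume $n\ge2$.

## III. Main Results I: Steering over Complete Graphs with Uniform Weights

This section treats the baseline of [1], where $w_{ij}=1/(N-1)$ for $i\ne j$. Every partition is equitable, and $M$ acts on $H$ as the scalar $\mu_1=N/(N-1)$. Put $\bar\gamma=\gamma\mu_1$. The dynamic-polarization range of [1] is $2<\bar\gamma<3$.

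A gap $\delta=y_i-y_j$, with midpoint $c=(\sigma_i+\sigma_j)/2$, evolves by

$$\delta^+=\delta\big[1-\bar\gamma+\bar\gamma(3c^2+\delta^2/4)\big].\tag{7}$$

For $\bar\gamma>1$, the state $\Psi_m(y)$ equals $f(y-m\mathbf 1)$ up to a constant, where

$$f(\sigma)=\bar\gamma(\sigma^3-3\kappa^2\sigma),\qquad\kappa=\sqrt{\frac{\bar\gamma-1}{3\bar\gamma}}.\tag{8}$$

The constant can be absorbed into the next input. With $\rho=(\bar\gamma-1)/3$, we have

$$f(\kappa(1+e))-f(\kappa)=\rho\kappa(3e^2+e^3).\tag{9}$$

Thus $f$ folds the line at $\kappa$ and can merge two opinions. Lemma 2 shows that slightly missing a sequence of mergers produces every sufficiently small disagreement vector.

**Lemma 2:** *Let $f$ be any real polynomial. Starting from a vector in $\mathbb R^n$ with distinct entries, apply $v\mapsto f(v-m_j\mathbf 1)$ for $j=1,\dots,n-1$. Suppose that at each step the distinct entries of $v-m_j\mathbf 1$ satisfy the following:*

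1. *none is a critical point of $f$;*
2. *exactly one pair has a common image, and $f'$ has opposite signs at its two members.*

*Then the final vector modulo constants, as a function of $(m_1,\dots,m_{n-1})$, is a local diffeomorphism onto a neighborhood of zero.*

**Proof:** Choose one agent from each of the two groups merged at step $j$, and let $\delta_j$ be the difference of their final values. The chosen pairs form a spanning tree, so the $\delta_j$ are coordinates modulo constants. They vanish at the given inputs.

Merged agents stay merged, so $\partial\delta_j/\partial m_l=0$ for $l>j$. Up to sign, $\partial\delta_j/\partial m_j$ is the difference of the two slopes at the merger, times the later slopes of the merged group. All these factors are nonzero. Hence the Jacobian is triangular and invertible. ∎

Lemma 3 magnifies a small disagreement vector while adjusting the mean. It holds on every graph of Section II.

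**Lemma 3:** *Let $h>0$, $\theta\in H$ and $\beta,\tau\in\mathbb R$. From $y=h^4\theta+h^{-2}\beta\mathbf 1$, apply the offsets $1/h$ and $\tau-1/h$, and call the result $y''$. Then $(Py'',h^2\bar y'')$ is a polynomial in $(\theta,\beta,\tau,h)$, whose value at $h=0$ is $(9\gamma^2M^2\theta,\ \beta+3\gamma w\tau)$.*

**Proof:** By (5), the first step gives disagreement $h^2\theta_1$, where $\theta_1=3\gamma M\theta+O(h^2)$. The second gives $3\gamma(1-h\tau)^2M\theta_1+O(h^2)$. In (6), the cubes of the two offsets contribute

$$\gamma w\,\frac{1-(1-h\tau)^3}{h}=3\gamma w\tau+O(h)$$

to $h^2\bar y''$, and the other increments contribute $O(h^2)$. All remainders are polynomials. ∎

Lemma 4 brings the profile close enough to consensus for the mergers to be performed one at a time.

**Lemma 4:** *On the complete graph, let $1<\bar\gamma<3$ and $L<2$. There is $T_0$, depending only on $\bar\gamma$ and $L$, such that every $y$ with $\operatorname{spr}y\le L$ can be steered in $T_0$ steps to spread less than $\kappa/3$, without merging distinct entries.*

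**Proof:** See Appendix A. ∎

**Theorem 1:** *On the complete graph with uniform weights, let $1<\bar\gamma<3$ and*

$$D^*=\frac{2(N-1)}{N\sqrt a}.$$

*(a) If $\operatorname{spr}x\ge D^*$, no input sequence ever decreases the spread.*

*(b) Let $\operatorname{spr}x\le\vartheta D^*$ with $\vartheta<1$, and let $x$ take $d$ distinct values. Every $z$ satisfying $z_i=z_j$ whenever $x_i=x_j$ is reachable in $d+1+T_0\le N+T_0$ steps. Here $T_0$ depends only on $\bar\gamma$ and $\vartheta$.*

*(c) Almost every such $z$ requires at least $d$ steps.*

**Proof:** Note that $\operatorname{spr}y=2\operatorname{spr}x/D^*$. If $|\delta|\ge2$, the bracket in (7) is at least $1$, which proves (a). The states reachable in $T$ steps form a polynomial image of $\mathbb R^T$. For $T<d$ this is a null set in the $d$-dimensional space $V(x)$, which proves (c).

For (b), pass to the quotient, so that the state has $d$ distinct entries, and write $z$ for the target in the coordinates (4). After Lemma 4, the spread is $\kappa r$ with $r\le1/3$.

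*Folding.* Let $\delta$ be the gap between the two smallest distinct values. Place their midpoint at $c=\sqrt{\kappa^2-\delta^2/12}$. By (7) they merge. Both shifted values are positive, so by Rolle's theorem they lie on opposite sides of $\kappa$. All other values lie further right, where $f'>0$. Conditions 1 and 2 of Lemma 2 therefore hold.

All values are within $\kappa r$ of $\kappa$. By (9) and $\rho<2/3$, the new spread is at most $\rho\kappa(3r^2+r^3)\le\kappa r$. We can thus perform $d-1$ such steps. Lemma 2 gives a smooth family of input sequences, indexed by small $\xi\in H$, that end at $\xi+b(\xi)\mathbf 1$ with $b$ smooth.

*Magnification.* Apply Lemma 3 with $\xi=h^4\theta$ and $\beta=h^2b(h^4\theta)$. The equations

$$Py''=Pz,\qquad h^2\bar y''=h^2\bar z$$

are smooth in $(\theta,\tau,h)$. At $h=0$ they have the solution $\theta=M^{-2}Pz/(9\gamma^2)$, $\tau=0$, with invertible Jacobian in $(\theta,\tau)$. The implicit function theorem gives a solution for small $h>0$. The total time is $T_0+(d-1)+2$. ∎

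The construction also tolerates small directed perturbations of the weights, such as those considered in [1].

**Corollary 1:** *Fix $N$, $1<\bar\gamma<3$ and $\vartheta<1$. Let $X$ be a compact set of profiles with distinct entries and spread at most $\vartheta D^*$, and let $Z\subset\mathbb R^n$ be compact. For every $W$ sufficiently close to the complete-graph matrix, including directed and nonuniform ones, agent $N$ can steer the followers in (1) from any $x\in X$ to any $z\in Z$ in $N+T_0$ steps.*

**Proof:** For small $h$, the Jacobian in the last proof remains invertible. Hence the final state has a surjective derivative with respect to the inputs. By the implicit function theorem, the steering problem remains solvable for nearby $(x,z,W)$. Finitely many such neighborhoods cover $X\times Z$. ∎

## IV. Main Results II: Steering over Overshooting Undirected Graphs

On a general graph the followers no longer obey a common scalar map. We show that a limit of input sequences nevertheless squares all entries simultaneously, so that Lemma 2 applies again.

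Throughout this section we assume (3), which implies $\gamma>1/2$. Proposition 1 supplies synchronizable profiles on every graph.

**Proposition 1:** *If $\gamma\ge1/2$, every $x$ with $\operatorname{spr}x<1/(4\gamma\sqrt{3a})$ is synchronizable.*

**Proof:** See Appendix B. ∎

In Lemmas 5–8, $y_0$ is a fixed synchronizable generating state. Let $\mathcal K$ be the set of $\xi\in\mathbb R^n$ for which there are $y^{(l)}\in\mathcal R(y_0)$ and $\epsilon_l>0$ with

$$\epsilon_l\to0,\qquad Py^{(l)}/\epsilon_l\to P\xi,\qquad\sqrt{\epsilon_l}\;\bar y^{(l)}\to0.\tag{10}$$

This set records the shapes attainable at arbitrarily small scales. It is closed, by a diagonal argument. It is also invariant under positive scaling and under adding constants.

Let $\mathcal A=\operatorname{span}\{P_1,\dots,P_k\}$. Call two followers $i\ne i'$ *twins of type $j$* if the functional $\ell(v)=v_i-v_{i'}$ satisfies $\ell P_j=\ell$. In that case $\ell P_l=0$ for $l\ne j$.

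By (3), there are $s_j>0$ with $\gamma\mu_j(1-3s_j^2)=1$. The linear part of $F_{\pm s_j}$ is $I-M/\mu_j$. Using each of these offsets once annihilates the linear part, as in linear finite-time consensus [15]. Lemma 5 exploits the quadratic terms that remain.

**Lemma 5:** *For each $j$ there is a quadratic map $R_j:\mathbb R^n\to H$, whose values have equal entries at all twins of type $j$, such that*

$$A\xi+t\big(P_j\xi^2\pm R_j(\xi)\big)\in\mathcal K\tag{11}$$

*for all $\xi\in\mathcal K$, $A\in\mathcal A$, $t\in\mathbb R$ and both signs.*

**Proof:** Apply $k$ offsets $\omega_1,\dots,\omega_k$, with $\omega_j$ first and the others in a fixed order. The composite of the maps (5) has linear part $\sum_i\alpha_i(\omega)P_i$, where

$$\alpha_i(\omega)=\prod_l\big(1-\gamma(1-3\omega_l^2)\mu_i\big).$$

Fix signs and take $\omega_l=\pm s_l$. There $\alpha=0$, and $D\alpha$ is diagonal with the nonzero entries $6\gamma\omega_i\mu_i\prod_{l\ne i}(1-\mu_i/\mu_l)$. So for $A\in\mathcal A$ and small $\epsilon$, some offsets $\omega+O(\epsilon)$ have linear part exactly $\epsilon A$.

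Let $Q_\omega$ be the quadratic part of the composite at $\omega$. The perturbed offsets send the disagreement $\epsilon(P\xi+o(1))$ to

$$\epsilon^2\big(A\xi+Q_\omega(P\xi)+o(1)\big),$$

and they change the mean by $O(1)$. Using the scale $\epsilon^2$ in (10) gives $A\xi+Q_\omega(P\xi)\in\mathcal K$. Since $\mathcal K$ is a cone and $A$ is arbitrary, $A\xi+tQ_\omega(P\xi)\in\mathcal K$ for $t>0$. Closedness extends this to $t=0$.

The first step contributes $\pm c_jP_j(P\xi)^2$ to $Q_\omega(P\xi)$, where

$$c_j=3\gamma s_j\mu_j\prod_{l\ne j}(1-\mu_j/\mu_l)\ne0.$$

Each later step contributes a term $B(B'\xi)^2$ with $B,B'\in\mathcal A$ and $P_jB'=0$. Define $c_jR_j(\xi)$ as the sum of these terms when the later offsets are positive. Negating all later offsets negates this sum, so all four sign combinations occur.

If $\ell$ belongs to twins of type $j$, then $\ell(B'\xi)=0$ and hence $\ell((B'\xi)^2)=0$. Since $\ell B$ is a multiple of $\ell$, we get $\ell R_j=0$.

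Finally, $P_j(P\xi)^2=P_j\xi^2-2\bar\xi P_j\xi$. For each fixed $\xi$, the last term can be absorbed into $A\xi$. ∎

We next enlarge this family of maps by limits and brackets, in the spirit of Lie saturation [16]. Let $\mathfrak g$ be the set of polynomial vector fields whose local flows preserve $\mathcal K$ in both time directions.

By the Nagumo–Brezis theorem [17], the forward flow of a locally Lipschitz field $X$ preserves a closed set $\mathcal K$ if and only if $\operatorname{dist}(\xi+tX(\xi),\mathcal K)=o(t)$ as $t\downarrow0$, for every $\xi\in\mathcal K$. Applying this to compositions and commutators of flows shows that $\mathfrak g$ is a Lie algebra.

**Lemma 6:** *The field $\xi^2$ belongs to $\mathfrak g$. Moreover, for every $j$, every real polynomial $p$ and every $\xi\in\mathcal K$,*

$$\xi+P_j\,p(\xi-P_j\xi)\in\mathcal K.\tag{12}$$

**Proof:** Fields parallel to $\mathbf 1$ lie in $\mathfrak g$. By (11) and the Nagumo–Brezis theorem, so do $P_j\xi$ and $P_j\xi^2\pm R_j$. Hence $P_j\xi^2\in\mathfrak g$, and

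$$\xi^2=\sum_jP_j\xi^2+\overline{\xi^2}\,\mathbf 1\in\mathfrak g.$$

Fix $j$. Write $\Pi=P_j$, $\eta=\xi-\Pi\xi$ and $U_l=\Pi\xi^{l+1}-\xi\,\Pi\xi^l$. For integers $b,c\ge0$,

$$[\xi^2,\xi^b\,\Pi\xi^c]=(b-2)\,\xi^{b+1}\Pi\xi^c+c\,\xi^b\,\Pi\xi^{c+1}.$$

It follows that

$$[\xi^2,\xi U_l]=(l+1)\,\xi U_{l+1},\qquad[\xi^2,U_l]=(l+1)U_{l+1}-\xi U_l.$$

Both $U_0=\Pi\xi$ and $2\xi U_0=\Pi\xi^2-[\xi^2,\Pi\xi]$ lie in $\mathfrak g$. By induction, every $\xi U_l$ and every $U_l$ lies in $\mathfrak g$.

We claim that if $Y\in\mathfrak g$, then the field $\xi\mapsto\Pi Y(\eta)$ lies in $\mathfrak g$. Split $Y$ into terms that are homogeneous in the variable $\Pi\xi$ and take values in the range or the kernel of $\Pi$. The operator $[\Pi\xi,\cdot\,]$ multiplies a term of degree $b$ by $b-1$ in the first case and by $b$ in the second. The component with eigenvalue $-1$ is therefore $\Pi Y(\eta)$. It is obtained from $Y$ by applying a polynomial in this operator, which proves the claim.

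Now put $X_l=\Pi\eta^l$, so that $X_0=0$. Suppose $X_l\in\mathfrak g$. Since $X_l$ does not depend on $\Pi\xi$, the algebra $\mathfrak g$ contains

$$Y=U_l+\tfrac12[X_l,\Pi\xi^2]=\Pi\xi^{l+1}-\xi\,\Pi\xi^l+\Pi(\xi X_l).$$

For this field, $\Pi Y(\eta)=X_{l+1}$. Hence all $X_l$ lie in $\mathfrak g$, and so does $\Pi p(\eta)$. Its flow leaves $\eta$ fixed, and its time-one map is (12). ∎

The flow of $\xi^2$ is

$$\xi(c)=\frac{\xi}{\mathbf 1-c\,\xi}=\sum_{l\ge0}c^l\xi^{l+1}.\tag{13}$$

Lemma 7 uses this flow to separate all entries.

**Lemma 7:** *$\mathcal K$ contains a vector with distinct entries.*

**Proof:** We first find a generating vector in $\mathcal K$. By the proof of Lemma 5, some fixed offset sequence induces a map $\Phi$ on $H$ with linear part $\epsilon_0I$, where $0<\epsilon_0<1$. For some $K$ and all $\xi,\xi'$ near zero,

$$\|\Phi(\xi)-\Phi(\xi')-\epsilon_0(\xi-\xi')\|\le\epsilon_0K\max(\|\xi\|,\|\xi'\|)\,\|\xi-\xi'\|.$$

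Let $V'$ be a proper synchrony subspace, so that $\Phi$ preserves $V'\cap H$. Taking $\xi'=0$, and then $\xi'$ equal to the orthogonal projection of $\xi$ onto $V'$, gives

$$\|\Phi(\xi)\|\le\epsilon_0(1+K\|\xi\|)\|\xi\|,\qquad\operatorname{dist}(\Phi(\xi),V')\ge\epsilon_0(1-K\|\xi\|)\operatorname{dist}(\xi,V').$$

By synchronizability and Lemma 1(c), we can reach a generating state whose disagreement $\xi_0$ is arbitrarily small. The iterates $\xi_l=\Phi^l(\xi_0)$ then decay geometrically. Hence $\epsilon_0^{-l}\xi_l$ is bounded and stays a positive distance from each $V'$. By (6), the mean is $O(l)$. Any limit point of $\epsilon_0^{-l}\xi_l$ is therefore a generating vector in $\mathcal K$.

Choose a generating $\xi\in\mathcal K$ with the largest number of distinct entries, and suppose that $\mathbb R[\xi]\ne\mathbb R^n$. Then $\mathbb R[\xi]$ is not $M$-invariant, so $M\xi^l\notin\mathbb R[\xi]$ for some $l\ge1$. By (13), $M\xi(c)\notin\mathbb R[\xi]$ for some small $c$, while $\xi(c)$ has the same level sets as $\xi$.

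By (11), $\xi(c)+\delta M\xi(c)\in\mathcal K$. For small $\delta\ne0$, its level sets strictly refine those of $\xi$, so it is also generating. This contradicts the choice of $\xi$. ∎

The maps (12) leave differences between twins unchanged. Lemma 8 uses them in all other directions and treats the twins by folding.

**Lemma 8:** *$\mathcal K=\mathbb R^n$, and $\mathcal R(y_0)$ is dense in $\mathbb R^n$.*

**Proof:** Let $\mathcal T$ be the space of vectors with equal entries at every pair of twins.

*(a) Translations.* We show that $\xi+\mathcal T\subseteq\mathcal K$ whenever $\xi\in\mathcal K$ has distinct entries.

Consider the functionals $\ell(I-P_j)$, where $j$ is arbitrary and $\ell$ belongs to a pair that are not twins. Each is nonzero and vanishes on $\mathbf 1$. Let $G$ be the set on which none of them vanishes. The powers of $\xi$ span $\mathbb R^n$, so (13) gives $\xi(c)\in G$ for all small $c\ne0$. Since $\mathcal K$ is closed, we may assume $\xi\in G$.

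At any $\xi'\in G$, equal entries of $\xi'-P_j\xi'$ occur only at twins. Hence $\mathcal T\subseteq\mathbb R[\xi'-P_j\xi']$. By (12), $\xi'+P_j\mathcal T\subseteq\mathcal K$ for $\xi'\in\mathcal K\cap G$.

Let $v\in\mathcal T$. For all but finitely many $t$, each point $\xi+t(P_1v+\dots+P_jv)$ lies in $G$. Adding the components one at a time, and then a constant, gives $\xi+tv\in\mathcal K$. Closedness extends this to all $t$.

*(b) Squaring.* Let $\mathcal K^\circ$ be the closure of the set of vectors in $\mathcal K$ with distinct entries. It is a nonempty cone by Lemma 7.

If $\xi$ has distinct entries, so does $\xi+tv$ for all but finitely many $t$. Thus (a) gives $\mathcal K^\circ+\mathcal T=\mathcal K^\circ$. The maps (11) also preserve $\mathcal K^\circ$. Indeed, for such $\xi$, replacing $A$ by $A+\delta P$ makes the entries of the image distinct for all but finitely many $\delta$.

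Let $\xi\in\mathcal K^\circ$. Apply (11) with $A=P-P_j$, then apply the linear map $P-P_j+P_j/t$, and let $t\to0$. This gives

$$v=(P-P_j)\xi+P_j\xi^2+P_jR_j(\xi)\in\mathcal K^\circ.$$

For twins of type $j$ we have $\ell(v)=\ell(\xi^2)$. For twins of any other type we have $\ell(v)=\ell(\xi)$.

No follower has twins of two different types. The vectors representing two overlapping difference functionals are not orthogonal, so they cannot lie in different eigenspaces. Modulo $\mathcal T$, the vector $v$ is therefore obtained from $\xi$ by squaring exactly the entries of followers with a twin of type $j$.

Perform this operation for each $j$. Then square the entries of followers without twins, which is a change within $\mathcal T$. We conclude that $\xi^2\in\mathcal K^\circ$.

*(c) Folding.* By (b), the maps $\xi\mapsto(\xi-m\mathbf 1)^2$ preserve $\mathcal K^\circ$. Start from a vector with distinct entries, and repeatedly take $m$ to be the midpoint of the two smallest distinct values. Lemma 2 applies with $f(\sigma)=\sigma^2$. So $\mathcal K^\circ$ contains a neighborhood of zero, and since it is a cone, it equals $\mathbb R^n$.

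*(d) Density.* Given $z$, put $\theta=M^{-2}Pz/(9\gamma^2)\in\mathcal K$. With $h_l=\epsilon_l^{1/4}$, (10) provides reachable states $h_l^4\theta_l+h_l^{-2}\beta_l\mathbf 1$ such that $\theta_l\to\theta$ and $\beta_l\to0$. In Lemma 3, the implicit function theorem gives $\tau_l\to0$ solving $h_l^2\bar y''=h_l^2\bar z$. Then $\bar y''=\bar z$ and $Py''\to Pz$. ∎

Theorem 2 turns density into exact reachability by a maximal-dimension argument of the kind used in accessibility theory [18]. We need three standard facts [19, Ch. 2]:

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set is a finite union of analytic submanifolds, and has the same dimension as its Zariski closure.
- A proper algebraic subset of an irreducible algebraic set has smaller dimension.

**Theorem 2:** *In an overshooting network, if $x$ is synchronizable and $V(z)=V(x)$, then $z\in\mathcal R(x)$.*

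**Proof:** Work in the coordinates (4) and assume $V(x)=\mathbb R^n$. Let $\mathcal B_T$ be the semialgebraic set of states that can be steered to $z$ in at most $T$ steps, and put $d=\max_T\dim\mathcal B_T$. If $d=n$, some $\mathcal B_T$ has interior, and Lemma 8 finishes the proof.

Call a connected $d$-dimensional analytic submanifold contained in some $\mathcal B_T$ a *sheet*. The Zariski closure of a sheet has dimension $d$, and it is irreducible by the identity theorem. Call $(y,m)$ a *regular preimage* of $p$ if $\Psi_m(y)=p$ and $D\Psi_m(y)$ is invertible.

*(a) Tangency.* If $p$ lies on a sheet $\Sigma$ and $(y,m)$ is a regular preimage of $p$, then

$$\partial_m\Psi_m(y)\in T_p\Sigma.\tag{14}$$

Otherwise the local inverse $(p',m')\mapsto\Psi_{m'}^{-1}(p')$ would have rank $d+1$ on $\Sigma\times\mathbb R$. It takes values in $\mathcal B_{T+1}$, contradicting the definition of $d$.

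*(b) Scaling.* Fix $p\in\Sigma$. The expression $F_s(\theta/s^2)=3\gamma M\theta+O(s^{-2})$ is a polynomial in $(\theta,1/s)$. For large $s$, the implicit function theorem solves $F_s(\xi)=Pp$ with

$$\xi=\frac{M^{-1}Pp}{3\gamma s^2}+O(s^{-4}).$$

Choosing $\bar y$ from (6) gives a preimage of $p$. It is regular because $D\Psi_m(y)=3\gamma s^2M+O(1)$. At this preimage,

$$\partial_m\Psi_m(y)=\gamma M(\mathbf 1-3\sigma^2)=\gamma w(1-3s^2)\mathbf 1-\frac2sPp+O(s^{-3}).$$

Dividing (14) by $s^2$ and letting $s\to\infty$ gives $\mathbf 1\in T_p\Sigma$. Removing the first term and multiplying by $s$ then gives $Pp\in T_p\Sigma$.

So the fields $\mathbf 1$ and $p$ are tangent to every sheet. A polynomial vanishing on $\Sigma$ therefore vanishes at $tp+c\mathbf 1$ for $(t,c)$ near $(1,0)$, and hence for all $(t,c)$. Thus the Zariski closure of every sheet is invariant under $p\mapsto tp+c\mathbf 1$.

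*(c) Invariance.* Fix a regular preimage $(y,m)$ of some $p\in\Sigma$. A small connected piece $\Sigma'$ of $\Psi_m^{-1}(\Sigma)$ through $y$ is again a sheet. Let $Z$ and $Z'$ be the Zariski closures of $\Sigma$ and $\Sigma'$.

For $y'\in\Sigma'$, the curve $m'\mapsto\Psi_{m'}(y')$ is an integral curve of the time-dependent field $(\partial_{m'}\Psi_{m'})\circ\Psi_{m'}^{-1}$. By (14) this field is tangent to $\Sigma$, so the curve stays in $\Sigma$ for $m'$ near $m$. Since $\Psi$ is polynomial, $\Psi_{m'}(Z')\subseteq Z$ for every real $m'$.

Take $m'=1/\sqrt3$, for which $D\Psi_{m'}(0)=I$. For $q\in Z'$, part (b) gives

$$t^{-1}\big(\Psi_{m'}(tq)-\Psi_{m'}(0)\big)\in Z,$$

because $\Psi_{m'}(0)$ is a constant vector. Letting $t\to0$ shows that $Z'\subseteq Z$. The dimensions agree and $Z$ is irreducible, so $Z'=Z$.

Hence $Z$ is closed and invariant under every $\Psi_m$. The point $p$ is generating, because it can be steered to $z$. For small $t\ne0$, the point $tp\in Z$ is generating and, by Proposition 1, synchronizable. Lemma 8 applied to $tp$ gives $Z=\mathbb R^n$, so $d=n$. ∎

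## V. Exact Control to Consensus and Prescribed Clusters

Theorem 2 does not cover targets with more synchrony than the initial profile, such as consensus. Subsection V-A shows how to enter a smaller synchrony subspace. Subsection V-B then identifies the reachable set.

### A. Entering a Synchrony Subspace

We use the finite-dimensional case of a theorem of Fitzpatrick, Pejsachowicz and Recht [20]. Let $\phi_s(\theta)$ be smooth in $(s,\theta)$, with $\nabla\phi_s(0)=0$ for $s\in[0,1]$. Suppose the Hessians at $\theta=0$ for $s=0$ and $s=1$ are invertible and have different Morse indices. Then there are $s^*\in(0,1)$ and a sequence $(s^{(l)},\theta^{(l)})\to(s^*,0)$ in which each $\theta^{(l)}$ is a nonzero critical point of $\phi_{s^{(l)}}$.

**Lemma 9:** *In an overshooting network, let $V\ne\mathbb R^n$ be a synchrony subspace. There is $y\notin V$ such that $z'=\Psi_0(y)$ is synchronizable and $V(z')=V$.*

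**Proof:** We have $\Psi_0=\gamma M\nabla\phi$, where

$$\phi(y)=\tfrac12\big\langle y,\big((\gamma M)^{-1}-I\big)y\big\rangle+\tfrac14\overline{y^4}.$$

Let $\sigma\in V$ and $\theta\in V^\perp$. Then $\Psi_0(\sigma+\theta)\in V$ exactly when $\theta$ is a critical point of $\phi(\sigma+\cdot\,)$ on $V^\perp$. The point $\theta=0$ is always critical, with Hessian

$$B(\sigma)=\big[(\gamma M)^{-1}-I+3\operatorname{diag}(\sigma^2)\big]\big|_{V^\perp}.$$

*(a) Keeping the cells distinct.* Use the cell values $\sigma_S$ as coordinates on $V$. The top-degree part of the polynomial $\Delta=\det B$ is the monomial $\prod_S(3\sigma_S^2)^{|S|-1}$.

Let $\ell$ be the difference of the values on two different cells, and put $q_\ell(\sigma)=\ell(\Psi_0(\sigma))$. The top-degree part of $q_\ell$ is

$$\gamma\,\ell(M\sigma^3)=\sum_Sb_S\sigma_S^3.$$

The $b_S$ are not all zero, since $M$ is invertible on $V$. They sum to zero, since $\ell(M\mathbf 1)=0$. So at least two are nonzero, and no variable divides this sum.

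A nonconstant common factor of $\Delta$ and $q_\ell$ would have as its top-degree part a nonconstant monomial dividing that sum. Hence $\Delta$ and $q_\ell$ are coprime.

Write $\sigma=\xi+s\mathbf 1$ with $\xi\in V\cap H$. By Gauss's lemma and Bézout's identity over $\mathbb R(\xi)$, some nonzero polynomial in $\xi$ alone is a polynomial combination of $\Delta$ and $q_\ell$. Choose a small $\xi$ at which these finitely many polynomials are all nonzero. Then, whenever $\Delta(\xi+s\mathbf 1)=0$, the vector $\Psi_0(\xi+s\mathbf 1)$ has different values on different cells. If $V$ has one cell, take $\xi=0$.

*(b) Bifurcation.* Since $V^\perp\subseteq H$, the eigenvalues of $B(s\mathbf 1)$ are among the numbers $3(s^2-s_j^2)$, where $0<s_j^2<1/3$. For small $\xi$, the Hessian $B(\xi+s\mathbf 1)$ is therefore negative definite at $s=0$ and positive definite at $s=1$.

The bifurcation theorem gives nonzero critical points with $(s^{(l)},\theta^{(l)})\to(s^*,0)$. The implicit function theorem forces $\Delta(\xi+s^*\mathbf 1)=0$.

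For large $l$, put $y=\xi+s^{(l)}\mathbf 1+\theta^{(l)}\notin V$. Then $z'=\Psi_0(y)$ lies in $V$ and is close to $\Psi_0(\xi+s^*\mathbf 1)$. By (a), it separates the cells, so $V(z')=V$. The spread of $\Psi_0(\xi+s\mathbf 1)$ is $O(\|\xi\|)$ uniformly for $s\in[0,1]$, so $z'$ is synchronizable by Proposition 1. ∎

### B. The Reachable Set

**Theorem 3:** *Consider (2) on any undirected follower graph, with a uniform broadcaster weight, unconstrained inputs and $\gamma\mu_1>1$. Then*

$$\mathcal R(x)=V(x)$$

*if and only if $x$ is synchronizable. In particular, this equality holds whenever $\operatorname{spr}x<1/(4\gamma\sqrt{3a})$. From a synchronizable profile with distinct entries, every profile in $\mathbb R^n$ is reached exactly in finitely many steps.*

**Proof:** If $\mathcal R(x)=V(x)$, then $0$ is reachable, so $x$ is synchronizable.

Conversely, let $x$ be synchronizable. Work in the coordinates (4) and assume $V(x)=\mathbb R^n$. We show that every $z$ is reachable by downward induction on $\dim V(z)$. Theorem 2 covers dimension $n$.

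If $V(z)$ is proper, apply Lemma 9 to $V=V(z)$. By Lemma 1(a), $V(y)\supseteq V(z')=V$. The inclusion is strict because $y\notin V$. By induction, $y$ is reachable, and hence so is $z'$. Theorem 2 then steers $z'$ to $z$. ∎

Corollary 2 shows that condition (3) cannot be dropped.

**Corollary 2:** *Suppose some two-cell synchrony subspace $V$ has eigenvalue $\mu_1$ on $V\cap H$. Then $\mathcal R(x)=V(x)$ holds for all $x$ of sufficiently small spread if and only if $\gamma\mu_1>1$. This applies when the follower graph is a uniformly weighted complete graph or hypercube.*

**Proof:** Sufficiency is Theorem 3. On $V$, the gap between the cells obeys (7) with $\bar\gamma=\gamma\mu_1$. If $\gamma\mu_1\le1$, the bracket is positive for $\delta\ne0$, so the gap never changes sign. For a complete graph, take any two-cell partition. For a hypercube, take two opposite facets. ∎

**Remark 1:** These results concern reachability and do not assert stability. Once the followers reach $c\mathbf 1$, the input $u_t=c$ keeps them there. However, the multipliers on $H$ are then $1-\gamma\mu_j$, which on the complete graph equal $1-\bar\gamma<-1$ in the polarization range. The anchoring results of [1] must accordingly be read within the subspace where all uncontrolled agents agree, which is where they are proved. We do not use them.

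## VI. Numerical Examples

We evaluate the bounds for the parameters of [1], namely $N=58$, $a=0.6$ and $\gamma=2.4$. Then $\bar\gamma\approx2.442$, $\kappa\approx0.444$ and $D^*\approx2.537$. The two clusters of the polarized orbit are a distance $D^*\sqrt{(\bar\gamma-2)/\bar\gamma}\approx1.080$ apart.

A follower profile with spread at most $1.12$ has $\operatorname{spr}y\le2\kappa$. This includes all profiles near the polarized orbit. Starting from $r=2$, recursion (15) in Appendix A gives the successive upper bounds $1.43$, $0.90$, $0.42$ and $0.11$, so $T_0=4$ suffices. If the 57 opinions are distinct, every target is reachable in 62 steps, and almost every target needs at least 57.

For a uniformly weighted $q$-regular follower graph with second adjacency eigenvalue $\lambda_2$, we have $\mu_1=1-(1-w)\lambda_2/q$. At $\gamma=2.4$, condition (3) holds for every $w>0$ as soon as $\lambda_2/q\le7/12$. This includes all Ramanujan graphs of degree at least 11. It also includes the Petersen graph, whose disagreement eigenvalues have multiplicities five and four.

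## VII. Conclusion

We determined the reachable set of overshooting M-NOD on undirected graphs, for one broadcaster and every synchronizable initial profile. It is the smallest synchrony subspace containing that profile, so repeated eigenvalues impose no further restriction. On the uniformly weighted complete graph with $1<\bar\gamma<3$, we also found the exact critical spread and the steering time up to an additive constant.

The constructions use exact state information and inputs with no prescribed bound. For general graphs we give no time bound and only a sufficient condition for synchronizability. These questions remain open, as does the reachable set under bounded inputs, under unequal broadcaster weights, or when some modes do not overshoot.

## VIII. Appendix

### A. Proof of Lemma 4

The input can place an interval containing all entries anywhere on the line before $f$ is applied. We track the length of this interval. Note that $\rho<2/3$ and $2\kappa<1$.

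On $[-2\kappa,2\kappa]$ we have $|f|\le f(2\kappa)=2\rho\kappa$. On $[2\kappa,1)$, the odd map $f$ is increasing and satisfies

$$f(\sigma)-\sigma=\bar\gamma(\sigma^3-\sigma)<0.$$

A centered interval of length $L\in(4\kappa,2)$ is therefore mapped to one of length $2f(L/2)<L$. Since $f$ has no fixed point in $[2\kappa,1)$, finitely many centered steps give length at most $4\kappa$. One more gives length at most $4\rho\kappa<3\kappa$.

For length $\kappa r$ with $r\le3$, place the interval at $\{\kappa(1+e):-2r/3\le e\le r/3\}$. On this range, $3e^2+e^3$ decreases to zero and then increases. Its value at the left endpoint exceeds that at the right endpoint by $r^2-r^3/3\ge0$. By (9), the new length is $\kappa r^+$, where

$$r^+=\rho\Big(\frac43r^2-\frac8{27}r^3\Big)\le\frac32\rho\,r=\frac{\bar\gamma-1}{2}\,r.\tag{15}$$

The last factor is less than one. So the length falls below $\kappa/3$ after a number of steps that depends only on $\bar\gamma$ and $L$. By Lemma 1(c), a small change of the inputs avoids all mergers and keeps this strict inequality. ∎

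### B. Proof of Proposition 1

We have $L:=\operatorname{spr}y\le2\sqrt a\operatorname{spr}x<1/(2\sqrt3\,\gamma)$. Put

$$g(\sigma)=\sigma-\sigma^3,\qquad\sigma_0=\sqrt{\max(0,1-1/\gamma)/3}.$$

Since $\gamma\ge1/2$, we have $\sqrt3\,\sigma_0\le1-1/(2\gamma)$, and hence $\sigma_0+L<1/\sqrt3$. Thus $\delta\le g'\le1/\gamma$ on $[\sigma_0,\sigma_0+L]$, where $\delta=g'(\sigma_0+L)>0$.

Choose $m$ so that $\min_i\sigma_i=\sigma_0$. By (4),

$$y_i^+-m=\sigma_i-\gamma g(\sigma_i)+\gamma\sum_{j\le n}w_{ij}\,g(\sigma_j).$$

On this interval, the right side is nondecreasing in every entry of $\sigma$. It therefore lies between its values at $\sigma_0\mathbf 1$ and $(\sigma_0+L)\mathbf 1$. Consequently,

$$\operatorname{spr}y^+\le L-\gamma w\big(g(\sigma_0+L)-g(\sigma_0)\big)\le(1-\gamma w\delta)L.$$

The same $\delta$ works for smaller spreads, so repeating the step sends the spread to zero. ∎
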